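# On Transferring Computation and Communication Complexity from the P-L Condition to General Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic non-convex optimization is usually analyzed twice, with and without the Polyak-Łojasiewicz (P-L) condition. Yu and Jin (2019) pass from the first case to the second by wrapping their parallel SGD in a Catalyst-like outer loop. We ask what a P-L guarantee implies about the unwrapped algorithm on an arbitrary smooth function. We show that every nonnegative $L$-smooth function extends, in one more dimension, to an $O_\eta(L)$-smooth function that is globally P-L with modulus $(1-\eta)\mu$. The extension keeps the original value and gradient wherever the P-L inequality held with modulus $\mu$. Neither the extra dimension nor the loss $\eta$ can be removed. Consequently, every algorithm for P-L minimization visits, on every smooth function, a point whose gradient is small relative to its objective gap. It uses the same stochastic gradient calls and communication rounds. As an application, we determine the complexity of variance-reduced stochastic optimization under the P-L condition up to universal constants.

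## 1. Introduction

Suppose that $N$ workers solve

$$\min_{x\in\mathbb R^m} f(x) \tag{1}$$

from stochastic gradients, where $f$ may be non-convex and $f^*=\inf f$ is finite. We call $f(x)-f^*$ the *gap* at $x$.

**Assumption 1.**

1. **Smoothness:** $\nabla f$ is $L$-Lipschitz.
2. **Unbiased gradients with bounded variances:** A stochastic first-order oracle (SFO) returns $\nabla f(x)+\xi(x;\zeta)$, where the samples $\zeta$ are i.i.d., $\mathbb E\,\xi(x;\zeta)=0$ and $\mathbb E\|\xi(x;\zeta)\|^2\le\sigma^2$.

Computation complexity counts the SFO calls, $T$ per worker, and communication complexity counts rounds. Under the P-L condition, Yu and Jin (2019) show that parallel SGD with exponentially increasing batch sizes, called CR-PSGD, has error $O(1/(NT))$ after $O(\log T)$ rounds. For general $f$ they apply CR-PSGD to a sequence of auxiliary functions

$$h_\theta(x;y)=f(x)+\tfrac\theta2\|x-y\|^2,\qquad \theta>L. \tag{2}$$

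Lower bounds are divided in the same way. Carmon et al. (2020) and Arjevani et al. (2023) treat general smooth functions. Under the P-L condition there are lower bounds for exact gradients (Yue et al., 2023), finite sums (Bai et al., 2024; Peng et al., 2026), bounded variance (Masiha et al., 2026) and heavy tails (Ou & Wang, 2026). Each of these works builds P-L instances for its own oracle model. The inequality has to hold even at points that no algorithm reaches, and this is a strong global constraint: $C^\infty$ P-L functions are nonlinear least squares (Boumal et al., 2026).

For particular methods, such as gradient descent, the proof shows that the inequality is needed only near the iterates (Liu et al., 2022). This does not rule out a method that exploits the global constraint. We therefore ask: *"Does every guarantee under the P-L condition already contain a guarantee for general non-convex functions, for the same algorithm and with no outer loop?"*

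**Our Contributions:** The answer is yes. Theorem 1 repairs the P-L inequality wherever it fails, without changing first-order information wherever it holds. Theorem 2 deduces that P-L minimization is equivalent to a relative stationarity problem on arbitrary smooth functions. It covers all randomized algorithms and communication patterns, and it leaves the noise unchanged. Theorem 3 uses this equivalence to find the optimal complexity with variance reduction, which Yu and Jin exclude from their discussion of optimality. Its lower bound contains the bounded-variance bound of Masiha et al. (2026) and Ou and Wang (2026) as an extreme case. To our knowledge, the extension, the equivalence and the lower bound for smooth noise are new.

We borrow three standard devices: taking the square root of a P-L function (Karimi et al., 2016), measuring stationarity by a Moreau envelope (Davis & Drusvyatskiy, 2019), and hiding a random direction (Nemirovsky & Yudin, 1983). Theorem 2 is in the spirit of Carmon et al. (2017), where one specific method either converges or exhibits a violation of convexity.

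## 2. Extending a Non-Convex Function to a P-L Function

The P-L condition with modulus $\mu>0$ is the following.

**Assumption 2.** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

This section constructs such a function from one that need not satisfy the condition. Fix $0<\alpha\le1/60$, an integer $k\ge1$ and a unit vector $v\in\mathbb R^k$. Define the open cone

$$K_v=\{z\in\mathbb R^k:\langle v,z\rangle>\alpha\|z\|\}.$$

We will add a flat valley along $v$ and tilt its entrance only where $\nabla f$ is too small. We write $\|\nabla^2\phi\|$ for the local Lipschitz constant of $\nabla\phi$ at a point. The sum, product and chain rules hold for it as upper bounds.

First we need a smooth detector of small gradients, since $\|\nabla f\|^2$ need not be differentiable. The auxiliary function (2) provides one.

**Lemma 1.** *Let $f$ be $\beta$-smooth with $\beta=\alpha^4$, and let $D(y)=(1+\beta)\big(f(y)-\min_x h_1(x;y)\big)$. Then $D$ is $3\alpha^4$-smooth and*

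$$\|\nabla f\|\le\sqrt{2D}\le(1+\alpha)\|\nabla f\|.$$

*Proof.* Minimizing the upper and lower quadratic bounds on $h_1(\cdot;y)$ gives

$$\|\nabla f(y)\|^2\le2D(y)\le\frac{1+\beta}{1-\beta}\|\nabla f(y)\|^2 .$$

The minimizer $p(y)$ satisfies $y=p+\nabla f(p)$, so it is $(1-\beta)^{-1}$-Lipschitz. The minimum value has gradient $y-p=\nabla f(p)$. Hence $\nabla D=(1+\beta)(\nabla f-\nabla f\circ p)$ is $3\beta$-Lipschitz. ∎

The next lemma constructs the valley.

**Lemma 2.** *Let $a(z)=(\langle v,z\rangle-\alpha\|z\|)/(1-\alpha)$ and $q(z)=\frac12\|z\|^2-\frac12a(z)_+^2$. Then $q$ is nonnegative and $3$-smooth, and $q(sv)=0$ for $s\ge0$. Outside $K_v$ we have $q=\frac12\|z\|^2$ and $\nabla q=z$. For all $z$,*

$$\langle\nabla q(z),v\rangle\le\alpha\|\nabla q(z)\|,\qquad \langle v,z\rangle\ge\|z\|-2\|\nabla q(z)\|. \tag{3}$$

*Proof.* We have $a(z)\le\|z\|$, with equality on the ray through $v$. On $K_v=\{a>0\}$,

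$$\|\nabla a\|^2+a\|\nabla^2a\|\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^2+\frac\alpha{1-\alpha}\le2 .$$

Fact 3 in Supplement 6.1 now gives every claim except (3). Outside $K_v$, (3) follows from $\nabla q=z$.

Inside $K_v$, put $t=a(z)/\|z\|\in(0,1]$ and $c=\langle v,z\rangle/\|z\|=\alpha+(1-\alpha)t$. Homogeneity gives $\langle\nabla q,z\rangle=2q=(1-t^2)\|z\|^2$, so $\|\nabla q\|\ge(1-t)\|z\|$. Both inequalities then follow from

$$\langle\nabla q,v\rangle=\Big(c-\frac{t(1-\alpha c)}{1-\alpha}\Big)\|z\|=\alpha(1-t)^2\|z\|,\qquad \|z\|-\langle v,z\rangle=(1-\alpha)(1-t)\|z\|.\quad∎$$

**Theorem 1.** *Let $f:\mathbb R^m\to[0,\infty)$ be $L$-smooth, let $0<\mu\le L$, and put*

$$\Lambda=L/\alpha^4,\qquad \tilde f(x,z)=f(x)+\tfrac\Lambda2\|z\|^2 .$$

*There is a function $\Phi_v$ on $\mathbb R^{m+k}$ with the following properties.*

1. *It is $12\Lambda$-smooth, attains the minimum value $0$, and is P-L with modulus $(1-30\alpha)\mu$.*
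2. *If $z\notin K_v$, then $(1-\alpha)\tilde f\le\Phi_v\le\tilde f$ at $(x,z)$.*
3. *If $z\notin K_v$ and $\|\nabla f(x)\|^2\ge2\mu f(x)$, then $\Phi_v=\tilde f$ and $\nabla\Phi_v=\nabla\tilde f$ at $(x,z)$.*

*Proof.* Dividing $f$ and $\mu$ by $\Lambda$, we may assume $\Lambda=1$ and $\mu\le L=\alpha^4$.

**Construction.** Let $H(x,z)=f(x)+q(z)$, which is nonnegative and $3$-smooth. On $\{H>0\}$ define

$$U=\sqrt{2H},\qquad w=\sqrt\mu\,U,\qquad R=\sqrt{\|z\|^2+w^2},\qquad S=\sqrt{2D(x)+\alpha^2w^2},$$

$$r=\langle v,z\rangle-2\alpha R+\frac{w-S}{\alpha},\qquad \psi=w\,\omega(r/w).$$

Here $\omega(t)$ equals $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Set

$$u=(U-\sqrt\mu\,\psi)_+,\qquad \Phi_v=\tfrac12u^2,$$

with $u=0$ where $H=0$. Since $0\le u\le U$, the function $u$ is continuous.

**Smoothness.** The functions $R^2/2=\frac12\|z\|^2+\mu H$ and $S^2/2=D+\alpha^2\mu H$ are smooth with moduli $2$ and $4\alpha^4$. Also $R\ge w$ and $S\ge\alpha w$. Fact 2 in Supplement 6.1 gives

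$$\begin{aligned}
\|\nabla U\|&\le\sqrt3, & \|\nabla w\|&\le2\alpha^2, & \|\nabla R\|&\le\tfrac32, & \|\nabla S\|&\le2\alpha^2,\\
\|\nabla^2U\|&\le6/U, & \|\nabla^2w\|&\le6\alpha^4/w, & \|\nabla^2R\|&\le4/w, & \|\nabla^2S\|&\le8\alpha^3/w.
\end{aligned}$$

With $e=(0,v)$, it follows that $\|\nabla r-e\|\le7\alpha$ and $\|\nabla^2r\|\le9\alpha/w$. Put $\chi=\omega'(r/w)\in[0,1]$. Then

$$\nabla\psi=\chi\nabla r-\tfrac12\chi^2\nabla w,\qquad \|\nabla\psi-\chi e\|\le8\alpha. \tag{4}$$

The function $\chi$ is locally constant unless $0\le r/w\le1$. In that range its local Lipschitz constant is at most $(\|\nabla r\|+\|\nabla w\|)/w\le(1+8\alpha)/w$. Therefore

$$\|\nabla^2\psi\|\le\frac{(1+8\alpha)^2+9\alpha+3\alpha^4}{w}\le\frac2w .$$

On $\{u>0\}$ we obtain

$$\|\nabla u\|^2+u\|\nabla^2u\|\le4+U\Big(\frac6U+\frac{2\sqrt\mu}w\Big)=12 .$$

By Fact 3, $\Phi_v$ is $12$-smooth.

**Minimum.** Fix $x$ and take $z=sv$ with $s\ge0$, so that $H=f(x)$. If $f(x)=0$, then $u=0$. Otherwise $U,w,S$ do not depend on $s$, while $r\to\infty$ as $s\to\infty$. Hence $u=0$ for large $s$.

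**P-L condition.** The inequality is trivial where $u=0$. Elsewhere $\|\nabla\Phi_v\|^2=2\Phi_v\|\nabla u\|^2$, so we must bound $\|\nabla u\|$ from below. We claim that

$$\max\{\|\nabla U\|,\sqrt\mu\,\chi\}\ge(1-6\alpha)\sqrt\mu. \tag{5}$$

Suppose that $\|\nabla U\|<(1-6\alpha)\sqrt\mu$. Since $\nabla H=U\nabla U$, both $\|\nabla f\|$ and $\|\nabla q\|$ are below $(1-6\alpha)w$. Lemma 1 gives $S\le(1+\alpha)\|\nabla f\|+\alpha w\le(1-4\alpha)w$. By (3) and $R\le\|z\|+w$,

$$r\ge\|z\|-2w-2\alpha(\|z\|+w)+4w\ge w .$$

Thus $\chi=1$, which proves (5). Now

$$\begin{aligned}
\|\nabla u\|&\overset{(a)}\ge\|\nabla U-\sqrt\mu\,\chi e\|-8\alpha\sqrt\mu\\
&\overset{(b)}\ge\sqrt{1-\alpha^2}\,\max\{\|\nabla U\|,\sqrt\mu\,\chi\}-8\alpha\sqrt\mu
\overset{(c)}\ge(1-15\alpha)\sqrt\mu .
\end{aligned}$$

Step (a) uses (4). Step (b) uses $\langle\nabla U,e\rangle\le\alpha\|\nabla U\|$, which follows from (3), together with $A^2-2\alpha AB+B^2\ge(1-\alpha^2)\max\{A,B\}^2$. Step (c) uses (5). Squaring completes part 1.

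**Comparison with $\tilde f$.** Let $z\notin K_v$, so that $H$ and $\tilde f$ have the same value and gradient. If $H=0$, then $\Phi_v$ and $\tilde f$ both vanish, as do their gradients. Otherwise $r\le w/\alpha$, so $\sqrt\mu\,\psi\le\mu U/\alpha\le\alpha^3U$. This gives part 2.

If in addition $\|\nabla f\|^2\ge2\mu f$, then

$$w\le\sqrt{2\mu f}+\sqrt\mu\,\|z\|\le S+\alpha^2\|z\| .$$

Hence $r\le2\alpha\|z\|-2\alpha R\le0$. So $\psi=0$ and $\nabla\psi=0$, which gives part 3. ∎

**Remark 1.** The theorem is false for $k=0$, whatever constants are allowed. For every $k$, it is also false with modulus exactly $\mu$ and smoothness any fixed multiple of $L$. Supplement 6.2 proves both statements. Obstructions to extension when both $L$ and $\mu$ are kept exact are studied by Rubbens and Hendrickx (2025).

The theorem already turns counterexamples for general functions into P-L counterexamples.

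**Corollary 1.** *There is a smooth P-L function on $\mathbb R^3$ on which the BFGS method, with steps satisfying the Wolfe conditions, has gradients bounded away from zero.*

*Proof.* Dai (2002) gives a $C^\infty$ function on $\mathbb R^2$ and a bounded BFGS sequence with Wolfe steps whose gradients stay away from zero. Cut the function off outside a large ball and add a constant, so that it is globally smooth and nonnegative. For small $\mu$, every iterate satisfies $\|\nabla f\|^2\ge2\mu f$. Apply Theorem 1 with $k=1$ and extend the initial matrix block-diagonally. By part 3, the same sequence with $z=0$ satisfies the BFGS recursion and the Wolfe conditions for $\Phi_v$. ∎

## 3. General Non-Convex Minimization Without an Outer Loop

An *algorithm* is any procedure whose queries can be listed so that each is a measurable function of a random seed and of earlier answers. Restricting communication only restricts which earlier answers are used, and samples may be reused. The *visited points* are the query points and the output.

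For $\varepsilon\ge0$, call $x$ a *$(\mu,\varepsilon)$-witness* for $f$ if

$$\|\nabla f(x)\|^2<2\mu\,\big(f(x)-f^*+\varepsilon\big). \tag{6}$$

This one criterion covers both goals in Yu and Jin (2019). If $f$ is P-L with modulus $2\mu$, a witness has gap below $\varepsilon$. For general $f$, a witness with gap $O(\varepsilon)$ has $\|\nabla f\|^2=O(\mu\varepsilon)$.

Let $f$ satisfy Assumption 1 with gap at most $\Delta$ at $x_1$, and let $0<\mu\le L$. Let $\mathcal P$ be the class of functions on $\mathbb R^{m+k}$ that are $12\Lambda$-smooth, are P-L with modulus $(1-30\alpha)\mu$, and have gap at most $\Delta+\varepsilon$ at $(x_1,0)$. Give each of them the noise $(\xi(x;\zeta),0)$.

We run an algorithm designed for $\mathcal P$ on $\tilde f(x,z)=f(x)+\frac\Lambda2\|z\|^2$, starting at $(x_1,0)$. A worker answers a query to $\tilde f$ with one SFO call to $f$ and no communication.

**Theorem 2.** *Suppose that the algorithm visits at most $Q$ points and that $\pi=Qe^{-\alpha^2k/2}<1$. Let $W$ be the event that its run on $\tilde f$ visits a point whose $x$-part is a $(\mu,\varepsilon)$-witness.*

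1. *If on every function in $\mathcal P$ it visits a point of gap below $\varepsilon$ with probability at least $1-\beta$, then $\mathbb P(W)\ge1-\beta/(1-\pi)$.*
2. *If on every function in $\mathcal P$, with probability at least $1-\beta$, it visits a point of gap below $\varepsilon$ and none of gap above $M>0$, then on $\tilde f$ it visits a point with $\|\nabla f(x)\|^2<3\mu M$ with probability at least $1-\beta/(1-\pi)$.*
3. *If its output has expected gap at most $\mathcal E$ on every function in $\mathcal P$, then its output $(\hat x,\hat z)$ on $\tilde f$ satisfies $\mathbb E[(f(\hat x)-f^*)\mathbf 1_{W^c}]\le\mathcal E/(1-\pi)$.*

*Proof.* Draw $v$ uniformly from the unit sphere, independently of the seed and the samples. Apply Theorem 1 to $f-f^*+\varepsilon$. By parts 1 and 2 of that theorem, $\Phi_v\in\mathcal P$. Run the algorithm on $\tilde f$ and on $\Phi_v$ with the same seed and samples.

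Let $C$ be the event that the first run visits no point with $z\in K_v$. This run is independent of $v$. A fixed $z$ lies in $K_v$ with probability at most $e^{-\alpha^2k/2}$ (Ball, 1997, Lemma 2.2). Hence

$$\mathbb P(C\mid\text{seed, samples})\ge1-\pi. \tag{7}$$

On $C$, Theorem 1(3) shows that the two oracles agree at every visited point that is not a witness. By induction, the two runs visit the same points up to and including the first witness.

On $C\cap W^c$ the runs therefore coincide, and at all visited points

$$\Phi_v(x,z)\ge f(x)-f^*+\varepsilon\ge\varepsilon .$$

In part 1 this gives $(1-\pi)\mathbb P(W^c)\le\mathbb P(C\cap W^c)\le\beta$. Part 3 follows in the same way from (7) and the inequality at the output.

For part 2, suppose that $C$ holds and that the first run has $\|\nabla f\|^2\ge3\mu M$ throughout. If it visits no witness, the second run never has gap below $\varepsilon$. Otherwise the second run also visits the first witness. There, (6) and Theorem 1(2) give $\Phi_v>\frac32(1-\alpha)M>M$. In both cases the second run fails, and (7) gives the claim. ∎

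**Remark 2.** Taking $k=O(\alpha^{-2}\log(2Q))$ gives $\pi\le\frac12$. Many methods keep $z=0$ and produce the same $x$-iterates as on $f$. Examples are SGD with any batch schedule, momentum methods and local SGD. For these, $C$ always holds, so we may take $k=1$ and replace $\pi$ by $0$. The conclusions then describe the method run on $f$ itself.

**Remark 3.** The converse of part 1 is immediate from (6): a method that visits witnesses also visits points of gap below $\varepsilon$ on P-L functions of modulus $2\mu$. So for $0<\varepsilon\le\Delta$ the two tasks have the same computation and communication complexity. The comparison changes $L,\mu,\Delta$ and the failure probability by constant factors, and adds $O(\log Q)$ dimensions. Moment bounds and smoothness of the noise are preserved exactly.

In particular, the P-L analysis of CR-PSGD already covers general functions.

**Corollary 2.** *Under Assumption 1, let the initial gap be at most $\Delta$. Suppose that $T\ge C\max\{NL\Delta/\sigma^2,\ \sigma^2/(NL\Delta)\}$ for a universal constant $C$. With suitable parameters, CR-PSGD uses $O(\sqrt{L\Delta NT}/\sigma)$ rounds and, with probability at least $4/5$,*

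$$\min_t\|\nabla f(x_t)\|^2=O\big(\sigma\sqrt{L\Delta/(NT)}\big).$$

*Proof.* See Supplement 6.3. ∎

This rate is known for mini-batch SGD by direct analysis (Ghadimi et al., 2016). Here it follows from P-L statements alone, without the logarithmic factor that the outer loop adds to the rounds.

## 4. Variance Reduction Under the P-L Condition

Theorem 2 also transfers lower bounds. In this section, one SFO call draws a fresh sample and evaluates it at two points chosen in advance.

**Assumption 3.** For some $\ell\in[0,\infty]$ and all $x\ne y$, we have $\mathbb E\|\xi(x;\zeta)-\xi(y;\zeta)\|^2\le\ell^2\|x-y\|^2$.

The case $\ell=\infty$ is plain bounded variance, and $\ell=\Theta(L)$ is the usual mean-squared smoothness. For the latter, upper bounds under the P-L condition are due to Li et al. (2021) and Fatkhullin et al. (2022). Masiha et al. (2024) study the optimal exponent of the accuracy. The next theorem gives the joint dependence on all parameters.

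**Theorem 3.** *There are universal constants $\kappa_0,c>0$ such that the following holds. Consider problem (1) under Assumptions 1–3, with initial gap at most $\Delta$, $\kappa=L/\mu\ge\kappa_0$ and $0<\varepsilon\le c\Delta$. Put*

$$\Gamma=\frac{\sigma^2}{\mu\varepsilon}+\min\Big\{\frac{L\sigma^2}{\mu^2\varepsilon},\ \frac{\ell\sigma}{\mu^{3/2}\sqrt\varepsilon}\Big\}.$$

1. *In sufficiently high dimension, every algorithm with expected gap at most $\varepsilon$ on all such instances needs $NT=\Omega(\kappa\log(\Delta/\varepsilon)+\Gamma)$.*
2. *This accuracy is attained with $T=O(\kappa\log(\Delta/\varepsilon)+\Gamma/N)$ and $O(\kappa\log(\Delta/\varepsilon))$ rounds.*

The bounds match for $N=1$, and they match with linear speedup for all $N\le\Gamma/(\kappa\log(\Delta/\varepsilon))$. We use the following construction for general non-convex functions.

**Fact 1** (Arjevani et al., 2023, Lemma 2 and Section 4). *There is a universal $C_0\ge1$ such that, for every integer $d\ge5$ and every $p\in(0,1]$, there is a random function $\Psi(x)=\Psi_0(x)+\|x\|^2/10$ in finite dimension, with an unbiased oracle, for which:*

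- *$\Psi$ is $C_0$-smooth, $|\Psi_0|\le12d$ and $\|\nabla\Psi_0\|\le23\sqrt d$;*
- *the noise satisfies Assumptions 1 and 3 with $\sigma=\ell=C_0/\sqrt p$;*
- *for any algorithm, with probability at least $3/4$, all points in its first $d/(4p)$ calls have $\|\nabla\Psi\|\ge\frac12$.*

Here $\Psi_0$ is their chain function, a sum of $d$ terms of absolute value at most $12$, composed with a $1$-Lipschitz map.

*Proof of Theorem 3.* Part 2 is proved in Supplement 6.4. For part 1, put $n=\sigma^2/(\mu\varepsilon)$. It suffices to prove each term separately.

The first two terms are known. Ou and Wang (2026, Theorem 3.1 with $\sigma=0$) show that randomized algorithms need $\Omega(\kappa\log(\Delta/\varepsilon))$ exact gradients in the stated range. For $\Omega(n)$, take $f_\pm(x)=\frac\mu2(x\mp4\sqrt{\varepsilon/\mu})^2$ with additive Gaussian noise, for which $\ell=0$. An output of the wrong sign has gap at least $8\varepsilon$, and each call contributes Kullback-Leibler divergence $32/n$. Pinsker's inequality gives the bound.

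The remaining term is $nd_0$, where

$$d_0=\min\{\kappa,\ \ell/(\mu\sqrt n)\}.$$

If $n$ or $d_0$ is bounded by a constant, the first two terms dominate it. So assume that both are large. Take $d=\lfloor c'd_0\rfloor\ge5$ and $p=C'/n\le1$, with $C'$ large and then $c'$ small.

We first check that the points in Fact 1 are not witnesses. Since $\|x\|/5\le\|\nabla\Psi(x)\|+23\sqrt d$, every point with $\|\nabla\Psi\|\ge\frac12$ satisfies

$$\Psi-\Psi^*+d\le25d+\tfrac52\big(\|\nabla\Psi\|+23\sqrt d\big)^2\le6000\,d\,\|\nabla\Psi\|^2. \tag{8}$$

Let $f(x)=A\Psi(sx)$, where $A=4\varepsilon/d$ and $As^2=24000\,d\mu$. By (8), a point with $\|\nabla\Psi(sx)\|\ge\frac12$ is not a $(2\mu,4\varepsilon)$-witness for $f$. The parameters of $f$ are as follows.

- Its gap at the origin is at most $24dA=96\varepsilon$.
- Its smoothness modulus is $C_0As^2=O(d\mu)$.
- Its noise variance is at most $C_0^2A^2s^2/p=O(\sigma^2/C')$, which is at most $\sigma^2$.
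- Its noise smoothness is at most $C_0As^2/\sqrt p=O(d\mu\sqrt n)$, which is at most $\ell$.

Apply Theorem 2 with $\alpha=1/60$ and $(2\mu,4\varepsilon)$ in place of $(\mu,\varepsilon)$. The functions in $\mathcal P$ have P-L modulus $\mu$, smoothness $O(d\mu)\le L$ and initial gap at most $100\varepsilon\le\Delta$. By Markov's inequality, the algorithm reaches gap below $4\varepsilon$ on each of them with probability at least $3/4$.

Suppose that it makes at most $d/(4p)-1$ calls, and take $k$ large enough that $\pi\le\frac12$. For every realization of $\Psi$, Theorem 2(1) shows that it visits a witness with probability at least $1/2$. Counting the output as one more call, Fact 1 bounds this probability by $1/4$ on average over $\Psi$. This contradiction gives $NT=\Omega(d/p)=\Omega(nd_0)$. ∎

## 5. Conclusion

Up to constants in the parameters and logarithmically many dimensions, a first-order algorithm gains nothing from the P-L condition beyond the inequality at the points it visits. P-L guarantees thus apply to general smooth functions without an outer loop, and lower bounds for witnesses become P-L lower bounds.

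The constants in the construction are large, and it controls only Lipschitz continuity of the gradient. Theorem 2 guarantees that a witness is visited but does not identify it. We do not know whether its $O(\log Q)$ extra dimensions are needed for arbitrary algorithms.

## 6. Supplement

### 6.1 Basic Facts

**Fact 2.** *If $\phi\ge0$ is $M$-smooth and $Y=\sqrt{2\phi}$, then $\|\nabla Y\|\le\sqrt M$ and $\|\nabla^2Y\|\le2M/Y$ on $\{\phi>0\}$.*

*Proof.* A gradient step of size $1/M$ shows that $\|\nabla\phi\|^2\le2M\phi$. Both claims follow from $\nabla Y=\nabla\phi/Y$ and the quotient rule. ∎

**Fact 3.** *Let $u$ be continuous on a Euclidean space. Suppose that on $\Omega=\{u>0\}$ it has a locally Lipschitz gradient and $\|\nabla u\|^2+u\|\nabla^2u\|\le M$. Then $\frac12u_+^2$ is $M$-smooth, with gradient $u\nabla u$ on $\Omega$ and $0$ elsewhere.*

*Proof.* Suppose that a continuous map vanishes outside $\Omega$ and has local Lipschitz constant at most $M'$ on $\Omega$. Then it is globally $M'$-Lipschitz, as one sees by splitting a segment at its first and last points outside $\Omega$.

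Applied to $u_+$, this shows that $u_+$ is Lipschitz. So $\frac12u_+^2$ has derivative zero outside $\Omega$. Its gradient has norm at most $\sqrt M\,u_+$ and is therefore continuous. Apply the same observation to the gradient. ∎

### 6.2 Proof of Remark 1

For $k=0$, take $f(x)=\frac12\sin^2x$ and $\mu=\frac14$. The inequality $f'^2\ge2\mu f$ holds at $0$, $\pi/4$ and $\pi$. A differentiable function on $\mathbb R$ that agrees with $f$ at these points has a local maximum of positive value. Hence it is not P-L.

For the second statement, fix a compactly supported $C^2$ function $\varphi$ with $\varphi(0)=\varphi'(0)=\varphi'(1)=0$ and $\varphi(1)=-1$. The functions

$$f_s(x)=\tfrac12\big(1+x+s^2\varphi(x/s)\big)^2,\qquad 0<s\le\tfrac12,$$

share a smoothness modulus $L\ge1$. They satisfy $f_s'^2=2f_s$ at $x=0$ and $x=s$.

Suppose that $\Phi\ge0$ is $M$-smooth, with $M$ independent of $s$, and satisfies $\|\nabla\Phi\|^2\ge2\Phi$. Suppose also that it has value $f_s$ and gradient $(f_s',0)$ at $(0,0)$ and $(s,0)$. Put $Y=\sqrt{2\Phi}$.

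For small $s$, Fact 2 shows that $Y\ge\frac12$ on the segment between these points and that $\nabla Y$ is $4M$-Lipschitz there. Since $\nabla Y(0,0)=(1,0)$, we have $\|\nabla_zY\|\le4Ms$ and $\partial_xY>0$ on the segment. Then $\|\nabla Y\|\ge1$ forces $\partial_xY\ge1-16M^2s^2$. Integrating gives $s-s^2\ge s-16M^2s^3$, which is false for small $s$. ∎

### 6.3 Proof of Corollary 2

CR-PSGD takes steps of size $\gamma$ with batch size $\lfloor\rho^{t-1}B_1\rfloor$ per worker until the budget $T$ is exhausted. Take $\alpha=1/60$, $\varepsilon=\Delta$ and $\mu=L/\kappa$. Then $\mathcal P$ has moduli $L'=12\Lambda$ and $\mu'=\mu/2$. Set

$$\gamma=\frac1{2L'},\qquad \nu=\frac{\mu'}{8L'},\qquad \rho=(1-\nu)^{-1/2}.$$

For $B_1\ge2$, Theorem 1 of Yu and Jin (2019) bounds the final expected gap on $\mathcal P$ by

$$O\Big(\frac{\kappa^2B_1^2\Delta}{T^2}+\frac{\kappa^2\sigma^2}{LNT}\Big).$$

Their Lemma 1, applied conditionally, shows that a step raises the expected gap by at most $\gamma\sigma^2/(NB_1)$. There are at most $T/B_1$ steps.

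Choose $B_1=\lfloor c_1T/\kappa\rfloor$ and $\kappa=c_2\sqrt{L\Delta NT}/\sigma$, with $c_1$ small and then $c_2$ small. The assumption on $T$ ensures $\kappa\ge1$ and $B_1\ge2$. The final expected gap is at most $\Delta/10$, and the increases sum to at most $\Delta$.

By Markov's inequality and the maximal inequality for nonnegative supermartingales, with probability at least $4/5$ the final gap is below $\Delta$ and no gap exceeds $30\Delta$. Theorem 2(2) and Remark 2 give $\min_t\|\nabla f(x_t)\|^2<90L\Delta/\kappa$. The number of rounds is at most $T/B_1=O(\kappa)$. ∎

### 6.4 Proof of Theorem 3(2)

We combine the estimator of Cutkosky and Orabona (2019) with exponentially increasing batch sizes. The Lyapunov argument follows Li et al. (2021). Assume $\sigma>0$, since otherwise gradient descent suffices.

For each stage $j=0,\dots,\lceil\log_2(\Delta/\varepsilon)\rceil-1$, put

$$\Delta_j=2^{-j}\Delta,\qquad n_j=\frac{\sigma^2}{\mu\Delta_j},\qquad a=\min\Big\{1,\max\Big\{\frac1\kappa,\frac{\ell}{L\sqrt{n_j}}\Big\}\Big\}.$$

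The stage starts at a point $x_0$ with expected gap at most $\Delta_j$. Let $d_0$ be the average of at least $n_j$ stochastic gradients at $x_0$. Perform $\lceil4\kappa\rceil$ steps

$$x_{t+1}=x_t-\frac{d_t}{2L},\qquad d_{t+1}=\bar g(x_{t+1})+(1-a)\big(d_t-\bar g(x_t)\big),$$

where $\bar g$ averages a fresh batch of at least $16an_j$ calls. Every batch is split evenly among the workers and aggregated in one round.

Let $e_t=d_t-\nabla f(x_t)$ and $s_t=x_{t+1}-x_t$, and let $\bar\xi$ be the averaged noise. Then

$$e_{t+1}=(1-a)e_t+a\,\bar\xi(x_{t+1})+(1-a)\big(\bar\xi(x_{t+1})-\bar\xi(x_t)\big).$$

If $a=1$, the last term vanishes. Otherwise $\ell^2\le a^2L^2n_j$. In both cases, conditionally on the past,

$$\mathbb E\|e_{t+1}\|^2\le(1-a)\|e_t\|^2+\frac{a\mu\Delta_j}8+\frac{aL^2}8\|s_t\|^2 .$$

Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{4L}-\frac L2\|s_t\|^2+\frac{\|e_t\|^2}{4L}.$$

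Put $V_t=f(x_t)-f^*+\|e_t\|^2/(2La)$. By Assumption 2 and $a\ge1/\kappa$,

$$\mathbb EV_{t+1}\le\Big(1-\frac1{2\kappa}\Big)\mathbb EV_t+\frac{\Delta_j}{16\kappa},\qquad \mathbb EV_0\le\tfrac32\Delta_j .$$

The stage therefore ends with expected gap at most $(\frac32e^{-2}+\frac18)\Delta_j\le\Delta_j/2$.

It uses $O(\kappa)$ rounds, and its number of calls per worker is

$$O\Big(\kappa+\frac{n_j+\min\{\kappa n_j,\ \ell\sqrt{n_j}/\mu\}}N\Big).$$

The numbers $n_j$ double from stage to stage and stay below $\sigma^2/(\mu\varepsilon)$. Summing over the stages proves the claim. ∎
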